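# Zeroth-Order Sampling Across Arbitrary Barriers: Quasi-Polynomial Complexity in High Dimension by Denoising Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based samplers can cross high and discontinuous energy barriers using only values of the potential, but their guarantees for such targets are exponential in the dimension $d$. We remove this dependence for every target that has a smooth, well-conditioned envelope, even though the envelope is unknown and cannot be queried. Let $V=V_0+U$, where $V_0$ has condition number $\kappa$ and $U\ge0$ is an **arbitrary** measurable function that leaves a fraction $\alpha$ of the mass of $e^{-V_0}$. From one warm sample, which may be trapped in a single well, our algorithm samples $e^{-V}$ to accuracy $\varepsilon$ with $\exp(\kappa\log(1/\alpha\varepsilon)\,\mathrm{polylog}\,d)$ evaluations of $V$. The bound does not depend on the height, number or regularity of the barriers, and the support of the target may be disconnected. A lower bound of $\exp(\Omega(\kappa\log(1/\alpha)))$ shows that the exponent is optimal up to the polylogarithmic factor. We also show that without a warm start, exponentially many queries are needed. The algorithm evaluates Monte Carlo scores at a shifted copy of the diffusion, which is kept outside the barriers while the diffusion itself passes through them.

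## 1 Introduction

Consider sampling from $p\propto e^{-V}$ on $\mathbb R^d$ when only values of $V$ are available. Efficient high-dimensional guarantees usually assume an isoperimetric inequality for $p$. One high wall between two regions of comparable mass ruins the constant in such an inequality, however well $V$ behaves elsewhere.

He, Rojas and Tao [1] addressed this metastability with Zeroth-Order Diffusion Monte Carlo (ZOD-MC), a denoising diffusion whose scores are computed by rejection sampling. In one of their experiments a discontinuous barrier is added to a potential, and the sampler still recovers the target. Their complexity bound is exponential in $d$. It inherits two limitations of rejection sampling that they point out: a good envelope is hard to find, and a Gaussian envelope is exponentially loose. Exponential cost is unavoidable for general smooth targets [4], because a distant mode can be hidden. This leaves open whether *barriers themselves* are expensive in high dimension.

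We show that they are not. It is enough that a good envelope *exists*. The algorithm receives no description of it, and sees nothing of it where $V=+\infty$. Our contributions are the following.

- We introduce **Companion Diffusion Monte Carlo (CD-MC)**. It implements the restricted Gaussian oracle, from a warm point, at a step size that is dimension-free up to logarithms. No regularity of $V$ is required (Theorem 1).
- We obtain a zeroth-order sampler whose query and time complexities are **quasi-polynomial in $d$**, for targets that need not be continuous or satisfy any isoperimetric inequality (Corollary 1). To our knowledge, no subexponential bound was known for this class.
- We prove that the exponent is **optimal up to polylogarithmic factors**, and that knowing the global minimizer cannot replace the warm start (Theorem 2).

| Result | Queries | Assumptions on the target | Start | Complexity |
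|---|---|---|---|---|
| ZOD-MC [1] | zeroth-order | second moment, quadratic growth | $\min V$ known | $\exp(\tilde O(d)\log\varepsilon^{-1})$ |
| [5] | zeroth-order | $\nabla^2V\preceq LI$, dissipative | cold | $\varepsilon^{-O(d)}$ |
| RSDMC [3] | first-order | $O(1)$-Lipschitz score at all noise levels | cold | quasi-polynomial |
| [6] | first-order | smooth, log-Sobolev | cold | subpolynomial in $d$ |
| [8] | membership | uniform, Poincaré, volume growth | warm | polynomial |
| **Corollary 1** | zeroth-order | an unknown envelope exists | warm | $\exp(\kappa\log\frac1{\alpha\varepsilon}\,\mathrm{polylog}\,d)$ |
| **Theorem 2** | zeroth-order | same | warm | $\exp(\Omega(\kappa\log\frac1\alpha))$ |

*Table 1: Guarantees for non-log-concave targets. The assumptions in [3, 6, 8] exclude a disconnected support.*

## 2 Preliminaries

### 2.1 Denoising Diffusion

Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. For a density $\nu$, write
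$$\nu_t=\nu*\varphi_t,\qquad \nu_{y,t}(x)=\nu(x)\varphi_t(y-x)/\nu_t(y).$$
We call $t$ the *scale*. Tweedie's formula states that $\nabla\log\nu_t(y)=(\mathbb E_{\nu_{y,t}}X-y)/t$ and $\nabla^2\log\nu_t(y)=\mathrm{Cov}(\nu_{y,t})/t^2-I/t$.

A *$\nu$-step* from $(y,t)$ to the scale $t'=(1-\lambda)t$ draws $X\sim\nu_{y,t}$ and then $Y'\sim\mathcal N((1-\lambda)y+\lambda X,\lambda t'I)$. By Bayes' rule,
$$Y'\sim\frac{\nu_{t'}(y')\varphi_{t-t'}(y-y')}{\nu_t(y)},\qquad X\mid Y'\sim\nu_{Y',t'},\qquad \mathbb E\nabla\log\nu_{t'}(Y')=\nabla\log\nu_t(y).\tag{1}$$
The continuous version is the denoising diffusion $dY=\nabla\log\nu_t(Y)\,dr+dB_r$, in which the scale $t$ decreases at unit speed in the time $r$.

### 2.2 Envelopes and the Restricted Gaussian Oracle

The restricted Gaussian oracle (RGO) returns a sample of $p_{y,\eta}$. The proximal sampler [9, 10] alternates $y\sim\mathcal N(x,\eta I)$ and $x\sim p_{y,\eta}$. It crosses wide barriers only when $\eta$ is large, and then rejection sampling from $\mathcal N(y,\eta I)$ can cost $e^{\Omega(d)}$.

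Throughout, $d\ge2$ and $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is measurable. The letters $C,c_0$ denote positive universal constants.

**Assumption 1.** There is $V_0\in C^2$ with $V_0\le V$, $\|\nabla^2V_0\|_{\rm op}\le L$, and $\alpha\int e^{-V_0}\le\int e^{-V}<\infty$, where $\alpha\in(0,1]$.

We call $q\propto e^{-V_0}$ the *envelope*. The algorithm is given the constants in our assumptions, and can evaluate only $V$. Put $u=e^{V_0-V}\in[0,1]$ and define
$$D_t(y)=-\log\mathbb E_{q_{y,t}}u\ \ge0,\qquad F_t=-\nabla D_t,\qquad g_t=\nabla\log q_t.$$
The *depth* $D_t(y)$ measures how far $y$ lies inside a barrier at scale $t$, and $F_t$ is the *force* of the barriers. We have $p_t=q_te^{-D_t}/\mathbb E_qu$, so $\nabla\log p_t=g_t+F_t$.

## 3 Companion Diffusion Monte Carlo Sampling

Section 3.1 describes the algorithm, Section 3.2 gives its guarantee as an RGO, and Section 3.3 gives the complexity bounds. The proofs are in Appendix C.

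### 3.1 Companion Diffusion Monte Carlo

The denoising diffusion of $q$ does not feel the barriers, so we would like to use it as a proposal. The next lemma gives access to its unknown score.

**Lemma 1.** Under Assumption 1, for $t\le1/(2L)$, we have $|F_t|\le2\sqrt{D_t/t}$, and $g_t$ is $2L$-Lipschitz. Hence, for all $y,h$,
$$|\nabla\log p_t(y+h)-g_t(y)|\le2\sqrt{D_t(y+h)/t}+2L|h|.\tag{2}$$

The bound (2) is dimension-free. Even if $y$ is deep inside a barrier, we can read off the score of $q$ at a nearby point $y+h$ of small depth. We call that point a *companion* and $h$ its *offset*.

***Recursion over scales.*** The procedure $\mathrm{Denoise}_j(c,\tau,x)$ resamples $p_{c,\tau}$ starting from a point $x$, its *certificate*. It calls $\mathrm{Denoise}_{j+1}$ only at scales at most $\tau/2$. Appendix B lists the parameters and the time grid.

> **Algorithm 1: $\mathrm{Denoise}_j(c,\tau,x)$.** Starting at $x$, run $\lceil e^{6A}\rceil$ Metropolis steps for $\pi(x)=e^{-V(x)}\varphi_\tau(c-x)$ and return the last state. If $j=J$, use independent proposals from $\mathcal N(c,\tau I)$. If $j<J$, put $s=\tau/2$ and propose a path $\omega$ from $x$ to $x'$ in three parts.
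> 1. *Ascent.* Run a Brownian bridge from $x$ at time $0$ to $c$ at time $\tau$, and stop it at time $s$.
> 2. *Traverse.* For time $Ks$, at the fixed scale $s$, take Euler steps of $dY=\frac12(\hat g-(Y-c)/s)\,dr+dB$.
> 3. *Descent.* As the scale falls from $s$ to $0$, take Euler steps of $dY=\hat g\,dr+dB$.
>
> Algorithm 2 computes $\hat g$ from the path so far and a random seed $\xi$. Let $Q_\xi(\omega)$ be the product of the Gaussian transition densities along the grid. Draw a fresh seed $\xi'$, run Algorithm 2 along the reversed path $\omega^R$, and accept with probability $\min\{1,\ \pi(x')Q_{\xi'}(\omega^R)/(\pi(x)Q_\xi(\omega))\}$.

This is the Metropolis rule for the involution $(\omega,\xi,\xi')\mapsto(\omega^R,\xi',\xi)$. It preserves $p_{c,\tau}$ exactly, however inaccurate the scores are.

***Keeping the companion shallow.*** Pushing the companion with a multiple of $F_t$ would keep its depth small. But we observe only $g_t+F_t$, so the push has to be guessed. A guess in $\mathbb R^d$ would succeed with probability $e^{-\Omega(d)}$.

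The inequality $D_t\ge0$ reduces the dimension of the guess. If $D_t$ decreases in a direction $v$, it must eventually level off. Where it does, the posterior of $p$ has unusually small variance along $v$. A posterior of small depth has few such directions, and a covariance estimate finds them.

The traverse is *epoch* $0$, and epoch $i\ge1$ is the part of the descent with scales in $[s_i,2s_i]$, where $s_i=2^{-i}s$. Epochs are divided into *blocks*.

> **Algorithm 2: Tracker.** After the ascent, set $h=0$ and take the path's starting point as the certificate $x$. The companion is $z=Y+h$. Whenever it leaves a position $(z,t)$, replace $x$ by $\mathrm{Denoise}_{j+1}(z,t,x)$.
> 1. Before each grid step, store $(z,t,x)$. Average $n_0$ independent outputs of $\mathrm{Denoise}_{j+1}(z,t,x)$ to get $\bar x$, and report $\hat g=(\bar x-z)/t$.
> 2. After each block of epoch $i$, run $K^9$ probes, each from a uniformly chosen triple stored in this epoch. Let $E$ be the sum of the subspaces they return.
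> 3. Draw $w$ uniformly from the ball of radius $5k\sqrt{\Lambda s_i}$ in $E$. Change the offset to $h_0+w$ in $N$ equal moves, where $h_0$ was the offset at the start of the epoch.

> **Algorithm 3: Probe$(y_0,t_0,x_{-1})$.** Draw $n$ uniformly from $\{1,\dots,m+1\}$. For $i=0,\dots,n-1$, set
> $$x_i=\mathrm{Denoise}_{j+1}(y_i,t_i,x_{i-1}),\quad t_{i+1}=(1-\lambda)t_i,\quad y_{i+1}\sim\mathcal N((1-\lambda)y_i+\lambda x_i,\lambda t_{i+1}I).$$
> Compute the empirical covariance of $n_0$ independent outputs of $\mathrm{Denoise}_{j+1}(y_n,t_n,x_{n-1})$. Return the span of its eigenvectors with eigenvalue at most $(1-\gamma/4)t_n$, or $\{0\}$ if this span has dimension above $K^{17}\Lambda$.

Most runs of the tracker fail. The analysis shows that a quasi-polynomially small fraction succeeds, which is enough for the Metropolis chain to mix.

### 3.2 Convergence of the Oracle

*Cost* means the number of evaluations of $V$ plus the number of real arithmetic operations, counting random draws and eigendecompositions as $\mathrm{poly}(d)$ operations.

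**Theorem 1.** Let Assumption 1 hold, let $\delta\in(0,1)$, and let $\eta\le\theta/L$, where $\theta\ge(C\log d)^{-C}$ is defined in Appendix B. If $X\sim p$ and $Y\sim\mathcal N(X,\eta I)$, then
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\mathrm{Denoise}_0(Y,\eta,X)\mid X,Y),\ p_{Y,\eta}\big)\le\delta .$$
Every call costs at most $\exp\big((C\log d)^C\log\frac4{\alpha\delta}\big)$.

**Remark 1.** Theorem 1 uses no convexity or isoperimetry, even of the envelope. The proximal sampler supplies the certificate $X$ at no cost.

**Remark 2.** The recursion has $\Theta(\log d)$ levels. Losing a constant factor in depth at each level would give a cost of $\exp(d^{\Theta(1)})$. The tracker makes this loss additive.

### 3.3 Complexity of CD-MC

CD-MC is the lazy proximal sampler with step $\theta/L$ and with $\mathrm{Denoise}_0$ as its RGO.

**Assumption 2.** For some $\kappa\ge1$, the envelope satisfies $W_2^2(\nu,q)\le\frac{2\kappa}L\mathrm{KL}(\nu|q)$ for all $\nu$.

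This holds if $V_0$ is $(L/\kappa)$-strongly convex, and more generally if $q$ has log-Sobolev constant $\kappa/L$ [21].

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. Given one sample from a law $\nu_0\le Mp$, CD-MC outputs a sample within total variation distance $\varepsilon$ of $p$, at cost at most
$$\exp\Big((C\log d)^C\,\kappa\log\frac{4M}{\alpha\varepsilon}\Big).$$

The cost is quasi-polynomial when $\kappa\le\mathrm{polylog}\,d$ and $M/(\alpha\varepsilon)$ is quasi-polynomial. The law $\nu_0$ may be $p$ conditioned on any one well of mass at least $1/M$.

**Theorem 2.** Consider randomized adaptive algorithms that make at most $n$ queries to $V$ and have total variation error at most $1/4$ on all targets satisfying Assumptions 1 and 2.

(a) If $\alpha\le10^{-3}\kappa^{-1/2}$ and $\kappa\log(1/\alpha)\le d$, then $n+1\ge\frac14\alpha^{-\kappa/16}$. This holds even with unlimited samples from a known law $\nu_0\le2p$.

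(b) Without a warm start, $n\ge e^{c_0d}$ for large even $d$. This holds even if $\kappa=2$, $\alpha=1/2$, and it is known that $0\le V(x)\le|x|^2$.

**Remark 3.** In the range of (a), with $M=2$ and $\varepsilon=1/4$, the logarithm of the query complexity is $\kappa\log(1/\alpha)$ up to a factor $\mathrm{polylog}\,d$. For $\kappa=\log d$ and $\alpha=1/d$, the complexity lies between $d^{\Omega(\log d)}$ and $d^{\mathrm{polylog}\,d}$. With access to the envelope, $O(1/\alpha)$ samples from it would suffice, so the factor $\kappa$ in the exponent is the price of not knowing it.

**Comparison to ZOD-MC and RSDMC.** ZOD-MC allows discontinuous potentials and RSDMC has quasi-polynomial cost. Corollary 1 gives both properties at once. ZOD-MC uses the minimum of $V$ and a quadratic growth bound in place of a warm start. By Theorem 2(b), no algorithm with only that information can be subexponential on our class.

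## 4 Examples and Limitations

Let $V_0$ be any smooth, strongly convex potential with condition number $\mathrm{polylog}\,d$.

**Discontinuous potentials.** Add to $V_0$ any $U\ge0$ that is $O(\log d)$ on a set of $q$-measure $1/\mathrm{poly}(d)$. Elsewhere $U$ may have jumps, smooth ridges of any height, and any number of spurious wells. Corollary 1 gives quasi-polynomial cost from a warm start.

**Hidden constraints.** Let $V=V_0$ on an arbitrary measurable set of $q$-measure $1/\mathrm{poly}(d)$, and $V=+\infty$ elsewhere. The same bound holds, although the set may have many components and nothing can be evaluated between them.

The powers of $\log d$ in our bounds are large. The algorithm is not practical as stated, and we report no experiments. We do not know whether polynomial cost is possible for constant $\kappa$ and $\alpha$.

## Appendix A: Related Works on Zeroth-Order Sampling

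Hit-and-run tolerates bounded perturbations of a convex potential, at a cost exponential in their height [13]. For $G$-Lipschitz potentials, one RGO call has a dimension-free cost that is exponential in $\eta G^2$ [12]. Takagi and Nitanda [11] implement the proximal sampler by a zeroth-order diffusion, and analyze it under a log-Sobolev inequality for the target. Vempala and Wibisono [8] allow holes in a body, provided that what remains satisfies a Poincaré inequality. None of these bounds is uniform over barriers.

Several ingredients of our algorithm come from earlier work. Monte Carlo scores are from [1, 2], and recursion over noise levels appears in [3, 7]. The path proposal is in the style of tempered transitions [15]. Correcting an approximate diffusion by reweighting is used in [16, 17]. Steering a Gaussian path into a large set by a small shift is the subject of [19], and the low complexity of the force is in the spirit of [18]. Our lower bounds use the hidden-region method of [4, 14]. The companion, its confinement, and the probe are, as far as we know, new.

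## Appendix B: More Details on CD-MC

***Parameters.*** Rescale so that $L=1$. Put $b=\log(4/(\alpha\delta))$, let $C_0$ be a large universal integer, and set
$$J=\lceil2\log_2d\rceil,\quad K=C_0J^2,\quad\theta=K^{-20},\quad\Delta=K^{10}b,\quad\Lambda=K\Delta,\quad\Gamma=3\sqrt{d+\Lambda},\quad A=K^{33}\Lambda,$$
$$k=10K,\quad\rho=\frac{\sqrt\Lambda}{3K},\quad\sigma=\frac{\sqrt\Lambda}{K^3},\quad\gamma=K^{-8},\quad\lambda=K^{-9},\quad m=K^5,$$
$$\zeta=\Gamma^{-4},\qquad N=K^3\lceil\Gamma^{12}\rceil,\qquad n_0=\lceil\Gamma^{15}\rceil.$$
All inequalities between these parameters are asserted for $C_0$ large. In particular $\Gamma\ge K^5$, and each fixed power of $\Gamma$ is at most $e^\Delta$.

***The grid.*** Epoch $i\in\{0,\dots,J\}$ has grid steps of length $s_i/N$ and blocks of length $s_i/K^3$. The end of the descent, from scale $s_J$ to $0$, is a single step with $\hat g=0$. The ascent is sampled exactly on the mirror image of the descent's grid, so the whole grid is symmetric under time reversal. The seed contains all of the tracker's randomness, including that of recursive calls.

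## Appendix C: Proofs

### C.1 Properties of the Posteriors

For $t\le1/2$, the potential of $q_{y,t}$ has Hessian between $(1/t-1)I$ and $(1/t+1)I$. The Cramér–Rao, Brascamp–Lieb, Talagrand and Gaussian concentration inequalities (see [21]) give
$$\tfrac t{1+t}I\preceq\mathrm{Cov}(q_{y,t})\preceq\tfrac t{1-t}I,\qquad W_2^2(\nu,q_{y,t})\le4t\,\mathrm{KL}(\nu|q_{y,t}),\qquad q_{y,t}(f>\mathbb Ef+2\sqrt{tr})\le e^{-r}\tag{3}$$
for every $1$-Lipschitz $f$.

**Proof of Lemma 1.** Since $u\le1$, we have $p_{y,t}\le e^{D_t(y)}q_{y,t}$. By (3),
$$W_2(p_{y,t},q_{y,t})\le2\sqrt{tD_t(y)}.\tag{4}$$
The vector $tF_t(y)$ is the difference of the two posterior means, which proves the bound on $F_t$. Tweedie's formula and (3) give $\|\nabla g_t\|\le2$. ∎

Call $(y,t)$ *tame* if $t\le\theta$ and $|\nabla V_0(y)|\le(J+1)\Gamma$. Call it *shallow* if also $D_t(y)\le\Lambda$. Call $(y',t')$ a *neighbor* of $(y,t)$ if $|y-y'|\le\zeta\sqrt t$ and $|t-t'|\le\zeta t$.

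**Lemma 2.**

(a) If $(y,t)$ is tame, then $q_{y,t}(|X-y|>3\Gamma\sqrt t)\le e^{-9\Lambda}$, and $|g_t(y)-g_{t'}(y)|\le3\Gamma\sqrt{t-t'}$ for $0\le t'\le t$. If it is shallow, the same tail has $p_{y,t}$-mass at most $e^{-8\Lambda}$, and $\mathbb E_{p_{y,t}}|X-y|^4\le C\Gamma^4t^2$.

(b) If $(y,t)$ is shallow, a subspace on which $\mathrm{Cov}(p_{y,t})\preceq(1-\gamma/8)tI$ has dimension at most $K^{17}\Lambda$.

(c) If $(y,t)$ is shallow and $|z-y|\le\rho\sqrt t$, then $|D_t(z)-D_t(y)|\le\Delta$. If $(z,t)$ is also shallow, then $p_{z,t}\le e^{2\Delta}p_{y,t}$ outside a set of $p_{z,t}$-mass $e^{-\Lambda}$.

(d) For shallow neighbors, $p_{y,t}\le2p_{y',t'}$ outside a set of $p_{y,t}$-mass $e^{-8\Lambda}$, and $|F_t(y)-F_{t'}(y')|\le1/\sqrt t$.

*Proof.* (a) By strong convexity, the mode of $q_{y,t}$ is within $2t|\nabla V_0(y)|$ of $y$, and the mean squared distance to the mode is at most $2td$. So $\mathbb E_{q_{y,t}}|X-y|\le\Gamma\sqrt t$. The tail and moment bounds follow from (3) and $p_{y,t}\le e^\Lambda q_{y,t}$. For a $q$-step to the scale $t'$, (1) gives $|g_t(y)-g_{t'}(y)|\le2\mathbb E|Y'-y|\le3\Gamma\sqrt{t-t'}$.

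(b) Let the dimension be $n$. Projecting onto the subspace and comparing standard deviations gives
$$W_2(p_{y,t},q_{y,t})\ge\sqrt{nt}\,\big((1+t)^{-1/2}-(1-\gamma/8)^{1/2}\big)\ge\sqrt{nt}\,\gamma/32.$$
By (4), $n\le4096\Lambda/\gamma^2$.

(c) By Lemma 1, $\sqrt{D_t}$ is $t^{-1/2}$-Lipschitz, and $2\rho\sqrt\Lambda+\rho^2\le\Delta$. Let $\bar x$ be the mean of $p_{y,t}$. Jensen's inequality gives $\log(p_{z,t}/p_{y,t})(x)\le\langle z-y,x-\bar x\rangle/t$. The mean of $q_{z,t}$ is within $(2\rho+2\sqrt\Lambda)\sqrt t$ of $\bar x$. By (3) with $r=2\Lambda$, the log-ratio is at most $6\rho\sqrt\Lambda=2\Delta$ outside a set of $q_{z,t}$-mass $e^{-2\Lambda}$.

(d) On the ball $|x-y|\le4\Gamma\sqrt t$, we have $|x-y|^2/2t-|x-y'|^2/2t'=O(\Gamma^{-2})$. All four posteriors give the complement mass at most $e^{-8\Lambda}$. Hence $p_{y,t}/p_{y',t'}$ and $q_{y,t}/q_{y',t'}$ equal $1+O(\Gamma^{-2})$ on the ball. Using Cauchy–Schwarz outside the ball, the corresponding means differ by $O(\sqrt t/\Gamma)$. The bound on $F$ follows. ∎

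### C.2 The Induction

For $0\le j\le J$, put $\Lambda_j=13J(j+1)\Delta\le\Lambda/2$ and $\delta_j=e^{-5(j+2)\Delta}$. Call $(y,t)$ *$j$-admissible* if
$$t\le2^{-j}\theta,\qquad D_t(y)\le\Lambda_j,\qquad|\nabla V_0(y)|\le(j+1)\Gamma.$$
Let $\mathrm{err}_j(y,t,x)$ be the total variation distance between the law of $\mathrm{Denoise}_j(y,t,x)$ and $p_{y,t}$.

**Proposition 1.** If $(c,\tau)$ is $j$-admissible, then $\mathbb E_{x\sim p_{c,\tau}}\mathrm{err}_j(c,\tau,x)\le\delta_j$.

The proof is by downward induction on $j$ and uses the following criterion.

**Lemma 3.** Let a Markov kernel $T$ preserve $\nu$. Suppose that $\nu(dx)T(x,dx')\ge a\chi(x,x')\nu(dx)\nu(dx')$, where $0<a\le1$, $0\le\chi\le1$ and $\iint\chi\,d\nu\,d\nu\ge1-\delta'$. Then
$$\mathbb E_{x\sim\nu}\mathrm{TV}(T^n(x,\cdot),\nu)\le16\delta'+(1-a/2)^{n/2}.$$

*Proof.* The set $G=\{x:\int\chi(x,\cdot)\,d\nu\ge3/4\}$ has measure at least $1-4\delta'$. Start two chains independently from $\nu$, and couple each transition maximally. Whenever both are in $G$, they meet with probability at least $a/2$. By stationarity and Markov's inequality, both are in $G$ at $n/2$ or more of the first $n$ times, except with probability $16\delta'$. Given the first chain's starting point, the second chain is still stationary. ∎

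**The case $j=J$.** Here $\tau\le\theta/d^2$. For $|x-c|\le3\Gamma\sqrt\tau$, Jensen's inequality and smoothness give
$$\log\frac{p_{c,\tau}(x)}{\varphi_\tau(x-c)}\le\Lambda-V_0(x)+\mathbb E_{\mathcal N(c,\tau I)}V_0\le\Lambda+CJ\Gamma^2\sqrt\tau\le2\Lambda.$$
So Lemma 3 applies to the independence sampler, with $a=e^{-2\Lambda}$ and $\chi$ the indicator that both points lie in this ball. By Lemma 2(a) we can take $\delta'=2e^{-8\Lambda}$, which proves the case.

**Setting for the induction step.** From here through C.6, fix $j<J$ and a $j$-admissible $(c,\tau)$, and assume Proposition 1 for $j+1$. Every $(y,t)$ with $t\le s$, $|y-c|\le\Gamma$ and $D_t(y)\le\Lambda_{j+1}$ is $(j+1)$-admissible.

Call $x$ *valid* for $(y,t)$ if $\mathrm{err}_{j+1}(y,t,x)\le e^{-4\Delta}$. The following facts hold at $(j+1)$-admissible positions.

- **(V1)** A sample of $p_{y,t}$ is invalid with probability at most $e^{4\Delta}\delta_{j+1}=e^{-\Delta}\delta_j$, by Markov's inequality.
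- **(V2)** If $x$ is valid for $(y,t)$, then $\mathrm{Denoise}_{j+1}(y,t,x)$ is valid for a given neighbor except with probability $2e^{-4\Delta}$. This follows from (V1) and Lemma 2(d).
- **(V3)** With a valid certificate, $n_0$ outputs estimate the posterior mean within $\sqrt t$, and the covariance within $\gamma t/8$ in operator norm. By Chebyshev's inequality and Lemma 2(a), the failure probabilities are at most $C\Gamma^{-13}$ and $1/2$ respectively.

### C.3 The Probe

**Lemma 4.** Let $t\le s$ and $|y-c|\le\Gamma/2$, and let $x$ be valid for $(y,t)$. Suppose that a point $z$ and a unit vector $v$ satisfy
$$|z-y|\le\rho\sqrt t,\qquad D_t(z)\le\ell:=\Lambda_{j+1}-\Delta,\qquad\langle F_t(z),v\rangle\ge\sigma/\sqrt t.$$
Then, with probability at least $\exp(-K^{13}\Lambda)$, Probe$(y,t,x)$ returns a subspace $E$ with $|P_Ev|^2\ge\gamma/8$, where $P_E$ is the orthogonal projection.

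*Proof.* We analyze a process that is steered using $z$ and $v$, and then compare its law with that of the probe. All scales $t_i=(1-\lambda)^it$ below lie in $[t/2,t]$. We omit the scale from $D$ and $F$. A point is *narrow* at scale $t_i$ if its $p$-posterior has variance at most $(1-\gamma)t_i$ along $v$.

*The steered process.* Set $y_0=y$ and $z_0=z$. Obtain $(x_i,y_{i+1})$ by a $p$-step from $(z_i,t_i)$. For $i\ge1$, put
$$S_i=\langle F(y_i),v\rangle,\qquad G_i=\sum_{1\le l<i}\big(D(y_l)-D(z_l)\big).$$
Stop at $i$ if one of the following holds, checked in this order:

1. $D(y_i)+G_i>\ell+\Delta$ or $|y_i-z_{i-1}|>\Gamma\sqrt t$, which we call an *accident*;
2. $S_i<\sigma/(2\sqrt t)$;
3. the segment from $y_i$ to $y_i+\rho\sqrt{t_i}\,v$ contains a narrow point.

If none holds, let $z_i$ be the end of the segment and continue. In case 3, let $z_i$ be the first narrow point on the segment and make one last $p$-step. Let $i_*$ be the stopping index.

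Before the first narrow point, the derivative of $\langle F,v\rangle$ along the segment is
$$\big(\mathrm{Var}_p\langle X,v\rangle-\mathrm{Var}_q\langle X,v\rangle\big)/t_i^2\ge-2\gamma/t_i,$$
where the variances are posterior variances and we used (3). Thus $\langle F,v\rangle$ falls by at most $3\gamma\rho/\sqrt t\le\sigma/(8m\sqrt t)$, and stays above $\sigma/(4\sqrt t)$. So $D(z_i)\le D(y_i)$, and each complete segment adds at least $\sigma\rho/6=\Lambda/(18K^4)$ to $G$. Since $D\ge0$, rule 1 forces $i_*\le m$.

Until an accident, all points are within $\Gamma$ of $c$ and are $(j+1)$-admissible. By (1), $\mathbb E[e^{D(y_{i+1})}\mid\text{past}]=e^{D(z_i)}$. Hence $e^{D(y_i)+G_i}$ is a martingale with mean at most $e^\ell$. By the maximal inequality and Lemma 2(a), an accident has probability at most $2e^{-\Delta}$, including at the last step. Jensen's inequality also gives $\mathbb ED(y_{i_*})\le\Lambda$.

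*Case 3 is not too rare.* Apply (1) to a $p$-step and a $q$-step from $z_i$, and couple the steps using (4). Since $g$ is $2$-Lipschitz,
$$\big|\mathbb E[S_{i+1}\mid\text{past}]-\langle F(z_i),v\rangle\big|\le4\lambda\sqrt{t\Lambda}\le\sigma/(8m\sqrt t).$$
Summing both kinds of loss gives $\mathbb ES_{i_*}\ge3\sigma/(4\sqrt t)$. Case 2 contributes at most $\sigma/(2\sqrt t)$ to this expectation, and $\mathbb ES_{i_*}^2\le8\Lambda/t$ by Lemma 1. By Cauchy–Schwarz, cases 1 and 3 together have probability at least $\sigma^2/(128\Lambda)$. Thus case 3 has probability at least $K^{-6}/200$.

In case 3, put $n=i_*+1$. By the law of total variance, the posterior variance along $v$ at $y_n$ has conditional mean at most $(1-\gamma)t_{n-1}$. By Markov's inequality, it is at most $(1-\gamma/2)t_n$ with conditional probability at least $\gamma/4$. Call this outcome, with no accident, a *hit*. A hit has probability at least $2K^{-15}$.

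*Comparison with the probe.* Given the past and $y_{i+1}$, the steered $x_i$ has law $p_{y_{i+1},t_{i+1}}$. By (V1), all certificates before an accident are valid, except with probability $(m+1)e^{-\Delta}$.

Suppose that $x_{i-1}$ is valid. The probe's law of $x_i$ is then at least $\frac12p_{y_i,t_i}$ outside a set of $p_{y_i,t_i}$-mass $2e^{-4\Delta}$. By Lemma 2(c), it is at least $\frac12e^{-2\Delta}p_{z_i,t_i}$ outside a set of $p_{z_i,t_i}$-mass $3e^{-2\Delta}$.

Given $x_i$, the two laws of $y_{i+1}$ are Gaussians with covariance $\lambda t_{i+1}I$ and means at most $\rho\sqrt{t_i}$ apart. The logarithm of the steered density over the probe's density is at most $2\rho^2/\lambda+\Lambda$, except with steered probability $e^{-\Lambda}$.

Removing these exceptional events leaves hits of steered probability at least $K^{-15}$. The probe therefore produces a hit, with the correct $n$, with probability at least
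$$\frac{K^{-15}}{m+1}\exp\big(-(m+1)(1+2\Delta+2\rho^2/\lambda+\Lambda)\big)\ge2\exp(-K^{13}\Lambda).$$

By (V3), the estimate $\hat\Sigma$ is then accurate with probability at least $1/2$. In that case Lemma 2(b) shows that the dimension cutoff is not exceeded. Finally,
$$(1-\gamma/4)(1-|P_Ev|^2)\le v^\top\hat\Sigma v/t_n\le1-3\gamma/8,$$
which gives $|P_Ev|^2\ge\gamma/8$. ∎

### C.4 The Reference Path and the Ideal Companion

Let $\mathbf P$ be the law of the continuous path of Algorithm 1 when $x\sim q_{c,\tau}$ and both diffusions are run exactly, with $g_t(Y)$ in place of $\hat g$. The ascent ends at a point $y$ with law
$$\mu(y)\propto q_s(y)\varphi_s(c-y).$$
Given $y$, the reversed ascent is the denoising diffusion of $q$. The traverse is the stationary Langevin diffusion of $\mu$. Hence **$\mathbf P$ is invariant under time reversal**.

Call a path *regular* if $|Y-c|\le\Gamma/4$ throughout the traverse and descent, and $Y$ oscillates by at most $\zeta\sqrt{s_i}/2$ on each grid step of each epoch $i$.

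**Lemma 5.** (a) A path is irregular with $\mathbf P$-probability at most $e^{-7\Lambda}$. Also, $\mu(|y-c|>4\Gamma\sqrt s)\le2e^{-9\Lambda}$.

(b) The transition density $\psi$ of the traverse with respect to $\mu$ satisfies $\psi(y,y')\ge e^{-\Lambda}$ whenever $y$ and $y'$ are within $4\Gamma\sqrt s$ of $c$.

*Proof.* (a) We have $y-c=(x-c)/2+\mathcal N(0,sI/2)$, so the bound for $\mu$ follows from Lemma 2(a) and the Gaussian tail. Over a time $a$, Brownian motion oscillates by at most $C\Gamma\sqrt a$, except with probability $e^{-9\Lambda}$.

The reversed descent is part of a Brownian bridge from a sample of $q_{c,\tau}$ to $c$. In the traverse, each grid point has law $\mu$, and the drift is $s^{-1}$-Lipschitz and at most $C\Gamma/\sqrt s$ on the ball $|y-c|\le4\Gamma\sqrt s$. Apply Grönwall's inequality on each step of the traverse, and take a union bound over all steps. This gives distances to $c$ of at most $C\Gamma\sqrt s$ and oscillations of at most $C\Gamma\sqrt{s_i/N}$.

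(b) Let $R_y$ be the law after half of the traverse, started at $y$. By reversibility and Jensen's inequality,
$$\log\psi(y,y')=\log\mathbb E_{R_y}\frac{dR_{y'}}{d\mu}\ge\mathrm{KL}(R_y|\mu)-\mathrm{KL}(R_y|R_{y'})\ge-\mathrm{KL}(R_y|R_{y'}).$$
Synchronous coupling contracts at rate at least $1/(4s)$. The log-Harnack inequality for a convex potential [22] states that, after time $s$, the laws started at $z$ and $z'$ have relative entropy at most $|z-z'|^2/(2s)$. Contracting for time $(K/2-1)s$ and then applying this inequality gives $\mathrm{KL}(R_y|R_{y'})\le32\Gamma^2e^{-(K-2)/4}\le\Lambda$. ∎

Put $\ell_i=\Lambda_j+\log(1/\delta_j)+(3i+1)\Delta$, so that $\ell_{J+1}\le\Lambda_{j+1}$. Suppose that epoch $i$ begins with offset $h_0$ and with a companion of depth at most $\ell_i$. The *ideal companion* is $Z^*=Y+h^*$, where $h^*$ starts at $h_0$ and solves
$$\dot h^*=kF_s(Z^*)-h^*/(2s)\quad(i=0),\qquad\qquad\dot h^*=kF_t(Z^*)\quad(i\ge1).$$
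It is used only in the analysis. We say that it *escapes* if its depth reaches $\ell_i+2\Delta$ during the epoch.

Recall that $h_0=0$ when $i=0$. In every epoch, therefore,
$$h^*(r)-h_0=k\int^rF_t(Z^*_{r'})\,\varpi(dr')\quad\text{for a positive measure }\varpi\text{ of mass at most }2s_i.\tag{5}$$
Until an escape, Lemma 1 gives
$$|h^*-h_0|\le4k\sqrt{\Lambda s_i},\qquad|\dot h^*|\le4k\sqrt{\Lambda/s_i}.\tag{6}$$
Summing over epochs, all actual and ideal offsets have norm at most $K^2\sqrt{\Lambda s}\le\Gamma/4$.

**Lemma 6.** Let the path have law $\mathbf P$. Suppose that the Brownian increments in epoch $i$ are independent of the pair consisting of the earlier path and $h_0$. Then the probability that the initial depth is at most $\ell_i$, the path is regular, and $Z^*$ escapes in epoch $i$ is at most $e^{-9\Lambda}$.

*Proof.* Stop all processes at the escape. The mismatch $\beta=g_t(Y)-g_t(Z^*)$ satisfies $|\beta|\le2|h^*|$, so $\int|\beta|^2dr\le4K^5\Lambda s^2\le\Delta$.

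For $i\ge1$, we have $dZ^*=(g_t(Z^*)+kF+\beta)\,dr+dB$. The function $e^{-D_t(y)}=\mathbb E_{q_{y,t}}u$ is space-time harmonic for the denoising diffusion of $q$. Itô's formula gives
$$-dD=\langle F,dB\rangle+\big((k-\tfrac12)|F|^2+\langle F,\beta\rangle\big)dr\ \ge\ d\mathcal M+(k-1)\,d\langle\mathcal M\rangle-\tfrac12|\beta|^2dr,$$
where $d\mathcal M=\langle F,dB\rangle$. An escape forces $\mathcal M+(k-1)\langle\mathcal M\rangle\le-\Delta$ at some time. The process $\exp(-2(k-1)(\mathcal M+(k-1)\langle\mathcal M\rangle))$ is a martingale, so this has probability at most $e^{-2(k-1)\Delta}\le e^{-9\Lambda}$.

For $i=0$, the damping term in $\dot h^*$ gives
$$dZ^*=\tfrac12\nabla\log(\mu e^{-2kD_s})(Z^*)\,dr+\tfrac12\beta\,dr+dB.$$
First drop $\beta$. The remaining drift is smooth with linear growth, so the diffusion preserves the measure $\mu e^{-2kD_s}$. The initial measure $\mu\mathbf 1\{D_s\le\ell_0\}$ is at most $e^{2k\ell_0}$ times this measure. At each fixed time, the event $D_s\ge\ell_0+\Delta$ therefore has mass at most $e^{-2k\Delta}$.

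On a regular path, an escape implies $D_s(Z^*)\ge\ell_0+\Delta$ at the preceding grid point, by (6) and Lemma 2(c). There are $KN$ such grid points. Restoring $\beta$ by Girsanov's theorem and Cauchy–Schwarz bounds the probability by $(KNe^{-2k\Delta})^{1/2}e^{\Delta/2}\le e^{-9\Lambda}$. ∎

### C.5 The Tracker

Say that the tracker *succeeds* in epoch $i$ if two conditions hold. First, at every stored triple and at the end of the epoch, the certificate is valid and $|h-h^*|\le\rho\sqrt{s_i}$. Second, every reported $\hat g$ is within $1/\sqrt{s_i}$ of $\nabla\log p_t(z)$. By Lemma 2(c), if the tracker succeeds and $Z^*$ does not escape, then all these companions have depth at most $\ell_{i+1}$.

**Lemma 7.** Fix the path and the tracker's state at the start of epoch $i$. Suppose that the certificate is valid, the depth is at most $\ell_i$, the path is regular during the epoch, and $Z^*$ does not escape. Then the tracker succeeds with probability at least $\exp(-K^{32}\Lambda)$.

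*Proof.* We maintain $|h-h^*|\le\rho\sqrt{s_i}/2$ at the start of each block. By (6), $h^*$ moves by at most $\rho\sqrt{s_i}/2$ within a block. The companion therefore passes through $(j+1)$-admissible positions, and consecutive positions are neighbors. By (V2) and (V3), all certificates and estimates in the block are as required with probability at least $1/2$.

At the end of the block, let $w^*=h^*-h_0$. Let $E$ be the sum of the subspaces returned so far in this round of probes, and put $w^\perp=w^*-P_Ew^*$. Suppose that $|w^\perp|>\rho\sqrt{s_i}/4$, and let $v=w^\perp/|w^\perp|$. By (5), at some earlier time in the epoch,
$$\langle F_t(Z^*),v\rangle\ge\rho/(8k\sqrt{s_i}).$$
By Lemma 2(d), $\langle F_t(Z^*),v\rangle\ge\sigma/\sqrt t$ at the preceding grid point. The next probe selects the triple stored there with probability at least $1/(KN)$, and Lemma 4 applies to it. So, with conditional probability at least $\exp(-2K^{13}\Lambda)$, this probe multiplies $|w^\perp|^2$ by at most $1-\gamma/8$.

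Initially $|w^\perp|\le4k\sqrt{\Lambda s_i}$. After $K^9$ probes, we have $|w^\perp|\le\rho\sqrt{s_i}/4$ with probability at least $\exp(-2K^{22}\Lambda)$.

We always have $\dim E\le K^{26}\Lambda$. The uniform guess $w$ is within $\rho\sqrt{s_i}/4$ of $P_Ew^*$ with probability $(600K^2)^{-\dim E}\ge\exp(-K^{27}\Lambda)$, and this restores the invariant. While the offset is being changed, it stays within $\rho\sqrt{s_i}$ of $h^*$. By (V2), the certificate stays valid during these moves with probability at least $1/2$.

Multiply these conditional probabilities over the at most $K^4$ blocks. ∎

Let $a_r$ and $\hat a_r$ be the drifts of the reference path and of the proposal, evaluated on the same path. They agree during the ascent. Suppose that the path is regular and that every epoch succeeds without an escape. Then (2) and Lemma 2(a) give $|\hat a_r-a_r|\le6\sqrt{\Lambda/s_i}$ in epoch $i$. The last step has length $s_J\le\theta/d^2$ and $|a_r|\le(J+2)\Gamma$. Hence
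$$\int|\hat a_r-a_r|^2dr\le36(K+J)\Lambda+\Lambda\le K^2\Lambda.\tag{7}$$

### C.6 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1, induction step.**

*Good endpoints.* Let $\mathsf P$ and $\mathsf Q$ be the laws of the two ends $(x,y)$ of the ascent when $x\sim p_{c,\tau}$ and $x\sim q_{c,\tau}$ respectively. Then $\mathsf P=e^{D_\tau(c)}u(x)\mathsf Q\le e^{\Lambda/2}\mathsf Q$. Under $\mathsf P$, the point $y$ has density $e^{D_\tau(c)-D_s(y)}\mu(y)$, and $x\mid y\sim p_{y,s}$. Call $(x,y)$ *good* if
$$u(x)\ge e^{-\Lambda},\qquad|y-c|\le4\Gamma\sqrt s,\qquad D_s(y)\le\ell_0,\qquad x\text{ is valid for }(y,s).$$
These formulas, Lemma 5(a) and (V1) give $\mathsf P(\text{not good})\le4e^{-\Delta}\delta_j$.

*A change of measure on the seeds.* Define a law $\Pi$ of the path and the seed as follows. Draw the path from $\mathbf P$, and then draw the seed one epoch at a time. If the starting pair is good, all earlier epochs have succeeded without an escape, and the hypotheses of Lemma 7 hold, condition this epoch's part of the seed on success. Otherwise leave its law unchanged.

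By Lemma 7, $\Pi$ has density at most $e^A$ with respect to the product of $\mathbf P$ and the true seed law. The conditioning in an epoch depends on the path only up to the end of that epoch. So Lemma 6 applies under $\Pi$, and
$$\Pi(\text{the starting pair is good and (7) fails})\le e^{-7\Lambda}+(J+1)e^{-9\Lambda}.$$

*Likelihood ratios.* Fill in the proposed path between grid points by independent Brownian bridges. This operation commutes with time reversal and leaves the acceptance ratio unchanged. Let $\mathbf Q_\xi$ be the resulting path law when $x\sim q_{c,\tau}$. For fixed $\xi$, it is the law of a diffusion with the non-anticipating drift $\hat a$.

Apply Girsanov's theorem, stopped when the integral in (7) exceeds $K^2\Lambda$. On the event that it does not, $d\mathbf Q_\xi/d\mathbf P=\exp(\mathcal M-\frac12\langle\mathcal M\rangle)$, where $\mathcal M=\int\langle\hat a-a,dB\rangle$. Since $\mathbb E_{\mathbf P}\exp(-\mathcal M-\frac12\langle\mathcal M\rangle)\le1$, for each $\xi$,
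$$\mathbf P\big(\langle\mathcal M\rangle\le K^2\Lambda,\ d\mathbf Q_\xi/d\mathbf P<e^{-2A}\big)\le e^{K^2\Lambda-2A}.$$
Under $\Pi$ this probability is at most $e^{K^2\Lambda-A}$. Thus the event that the starting pair is good and $d\mathbf Q_\xi/d\mathbf P<e^{-2A}$ has $\Pi$-probability at most $e^{-6\Lambda}$.

Extend $\Pi$ by drawing $\xi'$ in the same way for the reversed path, conditionally independently of $\xi$. The density of $\Pi$ is now at most $e^{2A}$. Let $\mathcal G$ be the event that both endpoint pairs are good and that the likelihood ratios in both directions are at least $e^{-2A}$. By the reversal invariance of $\mathbf P$,
$$\Pi(\text{both pairs are good},\ \mathcal G^c)\le2e^{-6\Lambda}.\tag{8}$$

*Minorization.* At stationarity, the measure of accepted triples $(\omega,\xi,\xi')$ is
$$e^{D_\tau(c)}\min\{u(x)\mathbf Q_\xi,\ u(x')\mathbf Q_{\xi'}^R\}(d\omega)\,d\xi\,d\xi',$$
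where $R$ denotes time reversal and $d\xi$ is the true seed law. On $\mathcal G$, this is at least $e^{-\Lambda-2A}\,\mathbf P(d\omega)\,d\xi\,d\xi'\ge e^{-\Lambda-4A}\,\Pi$.

The endpoint pairs $(x,y)$ and $(x',y')$ have joint $\Pi$-law $\psi(y,y')\,\mathsf Q\otimes\mathsf Q$. By Lemma 5(b), this is at least $e^{-2\Lambda}\,\mathsf P\otimes\mathsf P$ when both pairs are good. Let $f=\Pi(\mathcal G\mid x,y,x',y')$, which vanishes unless both pairs are good, and let $\chi(x,x')=\mathbb E_{\mathsf P\otimes\mathsf P}[f\mid x,x']$. The Metropolis kernel $T$ then satisfies
$$p_{c,\tau}(dx)\,T(x,dx')\ge e^{-5A}\chi(x,x')\,p_{c,\tau}(dx)\,p_{c,\tau}(dx').$$
By (8), the mean of $\chi$ is at least $1-8e^{-\Delta}\delta_j-2e^{-4\Lambda}\ge1-9e^{-\Delta}\delta_j$. Lemma 3 with $n=\lceil e^{6A}\rceil$ bounds the mean error by $\delta_j$. ∎

**Proof of Theorem 1.** Since $p_\eta\le q_\eta e^{-D_\eta}/\alpha$, we have $\mathbb P(D_\eta(Y)>\Lambda_0)\le e^{-\Lambda_0}/\alpha$.

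For every $w$, smoothness gives
$$1=\mathbb E_qe^{V_0(X)-V_0(X-w)}\ge\mathbb E_qe^{\langle\nabla V_0(X),w\rangle-|w|^2/2}.$$
Multiply by $e^{|w|^2/2}$ and average over $w\sim\mathcal N(0,I/2)$ to get $\mathbb E_qe^{|\nabla V_0|^2/4}\le2^{d/2}$. So $|\nabla V_0(X)|\le2\Gamma/3$ except with $p$-probability $e^{-\Lambda}/\alpha$. Also $|Y-X|\le\Gamma/3$ except with probability $e^{-\Lambda}$.

Thus $(Y,\eta)$ is $0$-admissible except with probability $3e^{-b}/\alpha$. As $X\mid Y\sim p_{Y,\eta}$, Proposition 1 bounds the error by $3e^{-b}/\alpha+\delta_0\le\delta$.

On any input, a Metropolis step makes at most $e^\Delta$ recursive calls and other operations. There are $J+1$ levels, so the cost is at most $e^{7(J+1)A}\le\exp(K^{45}b)$. ∎

### C.7 Proofs of Section 3.3

**Proof of Corollary 1.** We use the following consequence of [20, Corollary 1.5]. Suppose that a lazy reversible chain with atomless stationary law $p$ has stationary flow at least $\Phi$ out of every set $S$ with $a<p(S)\le1/2$. Then, from $\nu_0\le Mp$, its total variation error after $n$ steps is at most $Ma+M(1-\Phi^2/2)^n$.

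Take $a=\varepsilon/(4M)$ and $H=\log(1/(\alpha a))$. For such a set $S$, both $p(\cdot|S)$ and $p(\cdot|S^c)$ are at most $e^Hq$. By Assumption 2, their squared $W_2$ distance is at most $8\kappa H$. Under an optimal coupling, $|x-x'|^2\le16\kappa H$ with probability at least $1/2$. For such pairs,
$$\int\min\{\varphi_\theta(y-x),\varphi_\theta(y-x')\}\,dy\ge\tfrac12e^{-8\kappa H/\theta}.$$
Put $f_S=(p\mathbf 1_S)*\varphi_\theta$. The flow of the exact lazy proximal sampler out of $S$ is
$$\frac12\int\frac{f_Sf_{S^c}}{f_S+f_{S^c}}\ge\frac14\int\min\{f_S,f_{S^c}\}\ge\frac a{16}e^{-8\kappa H/\theta}=:\Phi.$$
After $n=\lceil2\Phi^{-2}\log(4M/\varepsilon)\rceil$ steps, the exact chain has error at most $\varepsilon/2$.

Every iterate of the exact chain has law at most $Mp$. By Theorem 1, replacing its RGO by $\mathrm{Denoise}_0$ adds error at most $nM\delta$. Choose $\delta=\varepsilon/(2nM)$. Both $\log n$ and $\log(4/(\alpha\delta))$ are then $O(\kappa H/\theta)$, which gives the stated cost. ∎

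**Proof of Theorem 2.** In both parts, $V$ equals a fixed function outside a random set $S$. Moreover $p(S)\ge1/2$, and each fixed point lies in $S$ with probability at most some $\epsilon_0$.

Run the algorithm on the fixed function. Its queries and output all miss $S$ except with probability $(n+1)\epsilon_0$, and when they do, the run on $V$ is identical. An accurate sampler must output a point of $S$ with probability at least $1/4$. Hence $n+1\ge1/(4\epsilon_0)$.

(a) For a uniformly random unit vector $v$, put
$$V_0(x)=\tfrac12|x|^2-\tfrac12(1-\kappa^{-1})\langle v,x\rangle^2,\qquad r^2=\tfrac\kappa2\log\tfrac1\alpha,\qquad S=\{\langle v,x\rangle\ge r,\ |x|^2\le4d\}.$$
This envelope has $L=1$ and satisfies Assumption 2. The set $S$ contains every point with $r\le\langle v,x\rangle\le r+\sqrt\kappa$ whose component orthogonal to $v$ has squared norm at most $2d$. Hence
$$q(S)\ge\tfrac12(2\pi)^{-1/2}e^{-r^2/\kappa-1}\ge\sqrt\alpha/14.$$
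Define
$$e^{-V(x)}=\alpha\sqrt\kappa\,e^{-|x|^2/2}+\frac\alpha{q(S)}\,e^{-V_0(x)}\mathbf 1_S(x).$$
Both coefficients are at most $1/2$, so $V\ge V_0$. Each term has integral $\alpha\int e^{-V_0}$. Thus Assumption 1 holds, and $p=\frac12\mathcal N(0,I)+\frac12q(\cdot|S)$. The law $\nu_0=\mathcal N(0,I)$ is at most $2p$ and is independent of $v$. The spherical cap bound $\mathbb P(v_1\ge a)\le e^{-da^2/2}$ gives $\epsilon_0=e^{-r^2/8}=\alpha^{\kappa/16}$.

(b) Let $P$ be a uniformly random orthogonal projection of rank $d/2$. Put
$$V_0(x)=\tfrac12(|x|^2+|Px|^2),\qquad S=\{x\ne0:\ |Px|^2\le0.4|x|^2\}.$$
Let $V=V_0$ on $S$ and $V(x)=|x|^2$ elsewhere. Then $V_0\le V\le|x|^2$ and $L=\kappa=2$. Under $q$, the ratio $|Px|^2/|x|^2$ concentrates at $1/3$. For large $d$ we therefore have $p(S)\ge q(S)\ge1/2$, and Assumption 1 holds with $\alpha=1/2$. For a fixed $x\ne0$, the same ratio has law $\mathrm{Beta}(d/4,d/4)$, so $\epsilon_0=e^{-\Omega(d)}$. ∎
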